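# THE SHARP PENALTY THRESHOLD FOR A CONTINUOUS REFORMULATION OF THE EUCLIDEAN TRAVELLING SALESPERSON PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Valkonen and Kärkkäinen showed that their multi-objective clustering reformulation of the Euclidean TSP is exact below an unspecified, instance-dependent value of the penalty parameter. We prove that for distinct cities this threshold is at least $c/\sqrt d$, where $d$ is the doubling dimension of the cities and $c$ is an absolute constant. The bound does not involve the number $n$ of cities or the dimension $m$ of the space. It is sharp: over instances of doubling dimension at most $D$, the worst threshold has order $\min\{m,\log n,D\}^{-1/2}$. In the plane, the worst threshold lies between $1/28$ and $(\sqrt3-1)/2$.

**Mathematics Subject Classification.** 90C26, 90C27.

**Keywords and phrases.** Euclidean TSP, exact penalty, diff-convex, energy distance, doubling dimension.

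## 1. INTRODUCTION

The Euclidean travelling salesperson problem (TSP) asks for a shortest closed path through $n$ cities in $\mathbb R^m$. Valkonen and Kärkkäinen [14] gave two continuous reformulations of it. In both, the $n$ vertices of the path move freely, and one minimises a clustering objective plus $\lambda$ times the path length. The first uses the multisource Weber objective. Its minimisers are the optimal tours whenever $0<\lambda<1/2$ ([14], Theorem 2.5), but their perturbed Weiszfeld method does not apply to it. The second suits that method, and is the one used in their computations. For it they prove exactness when $0<\lambda<\hat\lambda$ ([14], Theorem 3.1). The number $\hat\lambda$ comes from a compactness argument, and no estimate of it is given.

Here we determine its worst-case order. We show that $\hat\lambda\ge c/\sqrt d$ for distinct cities of doubling dimension $d$. The free points are unrestricted, and may well form a set of much higher dimension. Examples built from binary codes show that the bound is optimal up to an absolute factor, jointly in $m$, $n$ and $d$. In any sufficiently large fixed dimension, large uniformly random instances attain the worst order $m^{-1/2}$ with high probability. The value $1/2$ of the first reformulation already fails for 34 cities in the plane.

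The lower bound rests on an inequality for the second clustering objective, which, after subtraction of a constant, is an unnormalised energy distance [13]. We show that the cities can be assigned to the free points, at most two to each, at a total cost of $O(\sqrt d)$ times this energy.

The closest earlier estimates that we know of are due to Alexander [1] and Ball [2]. They bound the energy of a signed configuration from below in terms of the separation of its points. Ball's bound already has the factor $m^{-1/2}$, and the comparison with a compactly supported kernel follows his approach. These bounds use the ambient dimension, and in our setting the points need not be separated. Colasanto et al. [3] find the rate at which the energy distance to an Ahlfors regular measure can decay with the number of points, and Ehler et al. [4] study discrepancy minimisation over curves. Both works concern approximation rates rather than exactness. We also borrow the trace and rank argument for squared kernels of Vybíral [15] and Khare [10], and the random projections of doubling sets of Indyk and Naor [8]. The latter have been applied to clustering costs in [11].

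Section 2 states the main theorem and reduces its lower bound to the assignment inequality, which is proved in Section 3. Section 4 contains the examples, and Section 5 some concluding comments. A lemma on random projections is proved in Appendix A.

## 2. EXACTNESS OF THE REFORMULATION

Let $\bar a\triangleq(a_1,\dots,a_n)$ consist of $n\ge2$ distinct cities in $\mathbb R^m$. For $\bar p=(p_1,\dots,p_n)\in\mathbb R^{mn}$, with $p_{n+1}\triangleq p_1$, put

$$f_{\rm TSP}(\bar p)\triangleq\sum_i\|p_i-p_{i+1}\|,\qquad f_{\rm KM}(\bar p;\bar a)\triangleq\sum_i\min_j\|a_i-p_j\|,$$

$$\nu(\bar p)\triangleq\frac12\sum_{i,j}\|p_i-p_j\|,\qquad f_{\rm MO}(\bar p;\bar a)\triangleq\sum_{i,j}\|a_i-p_j\|-\nu(\bar p).$$

For a permutation $\sigma$ we write $\bar a_\sigma\triangleq(a_{\sigma1},\dots,a_{\sigma n})$. The optimal tour length is $L(\bar a)\triangleq\min_\sigma f_{\rm TSP}(\bar a_\sigma)$.

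With $\mu\triangleq\sum_i\delta_{a_i}-\sum_j\delta_{p_j}$, define the energy

$$E(\bar p;\bar a)\triangleq f_{\rm MO}(\bar p;\bar a)-\nu(\bar a)=-\frac12\iint\|x-y\|\,d\mu(x)\,d\mu(y).\tag{2.1}$$

It vanishes at every $\bar a_\sigma$, and is unchanged if the same points are appended to both $\bar p$ and $\bar a$. Up to the constant $\nu(\bar a)$, the second reformulation of [14] is

$$\min_{\bar p\in\mathbb R^{mn}}\ E(\bar p;\bar a)+\lambda f_{\rm TSP}(\bar p),\qquad\lambda>0.\tag{2.2}$$

**Definition 2.1.** Problem (2.2) is *exact* if its global minimisers are precisely the optimal tours $\bar a_\sigma$. The *threshold* $\hat\lambda(\bar a)$ is the supremum of the $t\ge0$ such that (2.2) is exact for all $\lambda\in(0,t)$.

Comparison with an optimal tour gives

$$\hat\lambda(\bar a)\le\frac{E(\bar p;\bar a)}{L(\bar a)-f_{\rm TSP}(\bar p)}\qquad\text{whenever }f_{\rm TSP}(\bar p)<L(\bar a).\tag{2.3}$$

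**Definition 2.2.** The *doubling dimension* $d(\bar a)$ is the least real $d\ge1$ such that every nonempty set $Y$ of cities can be partitioned into at most $2^d$ sets of diameter at most $\frac12\operatorname{diam}Y$.

This agrees up to absolute factors with the definition by balls in [7]. We have

$$d(\bar a)\le\min\{\log_2n,\,4m\}.\tag{2.4}$$

For the first bound, partition into singletons. For the second, use a maximal $\frac14\operatorname{diam}Y$-separated subset of $Y$, which has at most $9^m$ points by comparison of volumes.

Given $\bar p$, choose for each city $a_i$ a nearest point $p_{j(i)}$. We call $\sigma$ *associated with* $\bar p$ if $j(\sigma1)\le\dots\le j(\sigma n)$. This is a simple form of the association heuristic of [14].

**Theorem 2.3.** *Suppose the cities are distinct, and let*

$$\lambda_0\triangleq\max\left\{\frac1{72000\sqrt{d(\bar a)}},\ \frac1{8\sqrt{2(m+4)}}\right\}.$$

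(i) *For every $\bar p$, every $\sigma$ associated with it, and every $\lambda\in(0,\lambda_0]$,*

$$E(\bar p;\bar a)+\lambda f_{\rm TSP}(\bar p)\ge\lambda f_{\rm TSP}(\bar a_\sigma)+(1-\lambda/\lambda_0)E(\bar p;\bar a).\tag{2.5}$$

(ii) *Problem (2.2) is exact for all $\lambda\in(0,\lambda_0)$.*

(iii) *For $m\ge1$, $n\ge2$ and $D\ge1$, let $\Lambda(m,n,D)$ be the infimum of $\hat\lambda(\bar a)$ over $n$ distinct cities in $\mathbb R^m$ with $d(\bar a)\le D$. There are absolute constants $c,C>0$ such that*

$$\frac c{\sqrt{\min\{m,\log_2n,D\}}}\le\Lambda(m,n,D)\le\frac C{\sqrt{\min\{m,\log_2n,D\}}}.$$

We have not tried to optimise the constants. The main step is the following inequality.

**Theorem 2.4.** *Suppose the cities are distinct, and let $\bar p\in\mathbb R^{mn}$. Then $E(\bar p;\bar a)\ge0$, and the following hold.*

(i) $f_{\rm KM}(\bar p;\bar a)\le4\sqrt{2(m+4)}\,E(\bar p;\bar a)$.

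(ii) *There is a map $\tau:\{1,\dots,n\}\to\{1,\dots,n\}$, taking each value at most twice, such that*

$$\sum_i\|a_i-p_{\tau(i)}\|\le36000\sqrt{d(\bar a)}\,E(\bar p;\bar a).$$

*Proof of Theorem 2.3.* The closed path through $p_{j(\sigma1)},\dots,p_{j(\sigma n)}$ visits some of the points of $\bar p$ in their original order. It is therefore no longer than $f_{\rm TSP}(\bar p)$. Moving its vertices to the corresponding cities gives

$$f_{\rm TSP}(\bar a_\sigma)\le f_{\rm TSP}(\bar p)+2f_{\rm KM}(\bar p;\bar a).\tag{2.6}$$

No assignment costs less than $f_{\rm KM}$, so Theorem 2.4 yields $2f_{\rm KM}\le E/\lambda_0$. This proves (i).

Let $0<\lambda<\lambda_0$. By (2.5), the objective is at least $\lambda L(\bar a)$, and optimal tours attain this value. Any other point attaining it must have $E=0$, and hence $f_{\rm KM}=0$. As the cities are distinct, such a point is a permutation of $\bar a$, and its length must be $L(\bar a)$. This proves (ii).

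The lower bound in (iii) follows from (ii) and (2.4). The upper bound is part of Theorem 4.1 below. □

Inequality (2.5) also covers approximate solutions. If $\lambda\le\lambda_0$ and $\bar p$ is within $\epsilon$ of the optimal value, then its associated tours have length at most $L(\bar a)+\epsilon/\lambda$.

Corollary 3.4 of [14] leaves open whether it is the reformulation or the computation of $\hat\lambda$ that is hard. An explicit threshold shows that the reformulation is.

**Corollary 2.5.** *Fix $\lambda\in(0,1/28]$. Then (2.2) is exact for all distinct cities in the plane. For cities with integer coordinates, it is NP-hard to find a point whose components are each within distance $1/3$ of those of a global minimiser.*

*Proof.* We have $8\sqrt{12}<28$. Rounding such a point to integer coordinates gives an optimal Euclidean tour, and finding one is NP-hard [6]. □

## 3. THE ASSIGNMENT INEQUALITY

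We first decompose the energy by scales, and show that each scale controls the failure of a Hall-type matching condition. In the next two lemmas the dimension is arbitrary, and repetitions are allowed in both $\bar a$ and $\bar p$. This lets us apply them to projected configurations.

Let $\phi(y)\triangleq c_m\max\{1/4-\|y\|^2,0\}$, normalised to have norm one in $L^2(\mathbb R^m)$, and let $\phi_x\triangleq\phi(\cdot-x)$. For $r>0$, put

$$K(x)\triangleq\langle\phi_0,\phi_x\rangle^2,\qquad Q_r\triangleq\iint K\Big(\frac{x-y}r\Big)\,d\mu(x)\,d\mu(y).$$

Then $Q_r=\|T_r\|_{\rm HS}^2\ge0$ is the squared Hilbert–Schmidt norm of the finite-rank operator

$$T_r\triangleq\sum_i\phi_{a_i/r}\otimes\phi_{a_i/r}-\sum_j\phi_{p_j/r}\otimes\phi_{p_j/r}.$$

**Lemma 3.1.** *We have $E(\bar p;\bar a)\ge0$ and $\int_0^\infty Q_r\,dr\le4\sqrt{2(m+4)}\,E(\bar p;\bar a)$.*

*Proof.* In polar coordinates,

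$$\|\nabla\phi\|_2^2=\frac{16\int_0^1t^{m+1}\,dt}{\int_0^1(1-t^2)^2t^{m-1}\,dt}=2m(m+4).$$

By radial symmetry, the derivative of $\phi$ in any unit direction has squared norm $2(m+4)$. Hence

$$0\le1-K(x)\le2\big(1-\langle\phi_0,\phi_x\rangle\big)=\|\phi_x-\phi_0\|_2^2\le2(m+4)\|x\|^2.$$

As $K$ is radial, scaling gives $\int_0^\infty(1-K(x/r))\,dr=\kappa\|x\|$, where

$$0<\kappa\le\int_0^\infty\min\{1,2(m+4)r^{-2}\}\,dr=2\sqrt{2(m+4)}.$$

The measure $\mu$ has total mass zero, so (2.1) yields $\int_0^\infty Q_r\,dr=2\kappa E(\bar p;\bar a)$. Both claims follow. □

For $S\subset\{1,\dots,n\}$, let

$$\Gamma_r(S)\triangleq\{j\mid\|a_i-p_j\|<r\text{ for some }i\in S\}.$$

The next proof is a localised form of the argument in [10, 15].

**Lemma 3.2.** *For all $S$, $r>0$ and $t>0$,*

$$(1-t/2)\,\#S\le\#\Gamma_r(S)+\frac{Q_r}{2t}.\tag{3.1}$$

*Moreover,*

$$\max\{f_{\rm KM}(\bar p;\bar a),f_{\rm KM}(\bar a;\bar p)\}\le\int_0^\infty Q_r\,dr.\tag{3.2}$$

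*Proof.* Let $\Pi$ be the orthogonal projection onto the span of $\{\phi_{a_i/r}\mid i\in S\}$. If $j\notin\Gamma_r(S)$, then $\Pi\phi_{p_j/r}=0$, because $\phi$ vanishes outside the open ball of radius $1/2$. Therefore

$$\operatorname{tr}(\Pi T_r)=\sum_i\|\Pi\phi_{a_i/r}\|_2^2-\sum_j\|\Pi\phi_{p_j/r}\|_2^2\ge\#S-\#\Gamma_r(S).$$

Since $\|\Pi\|_{\rm HS}^2=\operatorname{rank}\Pi\le\#S$, we obtain

$$0\le\|T_r-t\Pi\|_{\rm HS}^2\le Q_r-2t\big(\#S-\#\Gamma_r(S)\big)+t^2\#S,$$

which is (3.1).

Now take $t=1$ and $S=\{i\mid\min_j\|a_i-p_j\|\ge r\}$. Then $\Gamma_r(S)$ is empty, so $\#S\le Q_r$. Integration in $r$ bounds $f_{\rm KM}(\bar p;\bar a)$. Exchanging $\bar a$ and $\bar p$ leaves $Q_r$ unchanged and gives the other bound. □

To replace $m$ by $d(\bar a)$, we average over random linear maps. In [14], averaging over projections onto lines is used to show that $E\ge0$. We project onto $O(d(\bar a))$ dimensions instead. Such a map keeps distant cities away from a given city, but it need not do the same for the free points, which may be numerous and arbitrarily placed. We deal with these by first bounding their total distance to the cities.

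**Lemma 3.3.** *Suppose the cities are distinct, and let $d=d(\bar a)$. For every $\bar p$ there is a measurable $g:(0,\infty)\to[0,\infty)$ with $\int_0^\infty g(r)\,dr\le9000\sqrt d\,E(\bar p;\bar a)$, such that*

$$\tfrac34\,\#S\le\#\Gamma_r(S)+g(r)\qquad\text{for all }S\text{ and }r>0.\tag{3.3}$$

*Proof.* Let $k\triangleq\lceil13d\rceil$, and let $G$ be a $k\times m$ matrix with independent $N(0,1/k)$ entries. A superscript $G$ marks quantities computed in $\mathbb R^k$ from the points $Ga_i$ and $Gp_j$.

We have $\mathbb E\|Gx\|=\gamma\|x\|$ for a constant $\gamma\in(0,1]$. By (2.1), the expected energy of the projected configuration is thus $\gamma E(\bar p;\bar a)$. Since $k+4\le18d$, Lemma 3.1 gives

$$I\triangleq\mathbb E\int_0^\infty Q_r^G\,dr\le24\sqrt d\,E(\bar p;\bar a).\tag{3.4}$$

*The distance from the free points to the cities.* Let $p_j'$ be a city nearest to $p_j$, and let $\rho_j\triangleq\|p_j-p_j'\|$. By Lemma A.1, with probability at least $7/8$ we have $\min_i\|Gp_j-Ga_i\|\ge\rho_j/8$. Applying (3.2) in $\mathbb R^k$ and taking expectations, we get

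$$\sum_j\rho_j\le\frac{64}7I.\tag{3.5}$$

*A fixed scale.* Fix $r$ and $S$. Let $S'$ be the random set of those $i\in S$ for which

$$\|G(a_l-a_i)\|\ge r/16\quad\text{whenever}\quad\|a_l-a_i\|\ge r/2.$$

Lemma A.1 shows that $\mathbb E\,\#S'\ge\frac78\#S$. Define also

$$U_r\triangleq\{j\mid\rho_j>r/2\ \text{ or }\ \|G(p_j-p_j')\|>r/32\},$$

which does not depend on $S$.

Suppose $i\in S'$ and $j\notin\Gamma_r(S)\cup U_r$. Then $\|p_j'-a_i\|\ge r/2$, and so

$$\|Gp_j-Ga_i\|\ge r/16-r/32=r/32.$$

It follows that $\Gamma^G_{r/32}(S')\subset\Gamma_r(S)\cup U_r$. Inequality (3.1) in $\mathbb R^k$, with $t=1/4$, now gives

$$\tfrac78\,\#S'\le\#\Gamma_r(S)+\#U_r+2Q^G_{r/32}.$$

Since $(7/8)^2\ge3/4$, taking expectations proves (3.3) with $g(r)\triangleq\mathbb E(\#U_r+2Q^G_{r/32})$.

*Integration over scales.* By the definition of $U_r$ and (3.5),

$$\int_0^\infty g(r)\,dr\le\sum_j\big(2\rho_j+32\,\mathbb E\|G(p_j-p_j')\|\big)+64I\le34\sum_j\rho_j+64I\le375I.$$

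An application of (3.4) finishes the proof. □

*Proof of Theorem 2.4.* Nonnegativity and claim (i) follow from Lemma 3.1 and (3.2).

For (ii), consider the transportation problem

$$\min\sum_{i,j}x_{ij}\|a_i-p_j\|\quad\text{subject to}\quad x_{ij}\ge0,\quad\sum_jx_{ij}\ge1,\quad\sum_ix_{ij}\le2.$$

It is feasible, and has an integral optimal solution by total unimodularity. Choosing $\tau(i)$ with $x_{i\tau(i)}\ge1$ gives an admissible map whose cost is at most the optimal value. By linear programming duality, this value equals $\sum_iu_i-2\sum_jv_j$ for some $u_i,v_j\ge0$ satisfying $u_i-v_j\le\|a_i-p_j\|$.

For $t>0$ let $S_t\triangleq\{i\mid u_i>t\}$. Every $j\in\Gamma_{t/3}(S_t)$ has $v_j>2t/3$. Hence (3.3) gives

$$\tfrac34\,\#\{i\mid u_i>t\}\le\#\{j\mid v_j>2t/3\}+g(t/3).$$

Integrating over $t$, we find $\frac34\sum_iu_i\le\frac32\sum_jv_j+3\int_0^\infty g$. The optimal value is therefore at most

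$$4\int_0^\infty g(r)\,dr\le36000\sqrt{d(\bar a)}\,E(\bar p;\bar a).\qquad\square$$

## 4. SHARPNESS

### 4.1. Worst-case instances

The perturbed Weiszfeld method admits penalty parameters $\lambda\le1$, and most experiments in [14] use $\lambda=1$. The next theorem bounds the threshold from above. It also shows that at $\lambda=1$ the optimal value of (2.2) can fall short of the tour length by an arbitrarily large factor.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $m\ge1$, $n\ge2$, $D\ge1$, and $\Delta\triangleq\min\{m,\log_2n,D\}$. Then there are $n$ distinct cities in $\mathbb R^m$ with $d(\bar a)\le D$ such that*

$$\hat\lambda(\bar a)\le\frac C{\sqrt\Delta}\qquad\text{and}\qquad\inf_{\bar p}\big(E(\bar p;\bar a)+f_{\rm TSP}(\bar p)\big)\le\frac C{\sqrt\Delta}L(\bar a).$$

We place different cosets of a binary code in consecutive layers to form the cities. The free points repeat one coset in every layer, so they line up in columns and are cheap to traverse. A large dual distance makes the energy between the two configurations small. The code comes from the usual Gilbert–Varshamov argument.

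**Lemma 4.2.** *There is an absolute constant $C_1$ such that, for every sufficiently large even $\ell$, there exist an integer $N\in[\ell,2^\ell-2]$ and two $N$-tuples $\bar b,\bar q$ in the ball $B(0,\ell)\subset\mathbb R^{\ell+1}$, both containing the origin, with*

$$\|b_i-b_j\|\ge\sqrt{\ell/10}\quad(i\ne j),\qquad f_{\rm TSP}(\bar q)\le3N,\qquad E(\bar q;\bar b)\le C_1N.$$

*Proof.* Identify $\mathbb F_2^\ell$ with $\{0,1\}^\ell\subset\mathbb R^\ell$, and write $|x|$ for the Hamming weight. Put $h\triangleq\ell/2$, $M\triangleq2^h$, $J\triangleq\lceil\sqrt\ell\rceil$ and $N\triangleq JM$. Fix distinct $u_0=0,u_1,\dots,u_{J-1}\in\mathbb F_2^h$. For an $h\times\ell$ binary matrix $H$ and $s>0$, define

$$\beta_w(s)\triangleq(1+e^{-1/s^2})^{\ell-|w|}(1-e^{-1/s^2})^{|w|},\qquad Z(s)\triangleq\sum_{v\in\mathbb F_2^h\setminus\{0\}}\beta_{H^Tv}(s).$$

*The code.* For large $\ell$, we can choose $H$ so that

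- (a) $|H^Tv|\ge\ell/10$ for all $v\ne0$;
- (b) $|x|\ge\ell/10$ whenever $x\ne0$ and $Hx=u_i+u_j$ for some $i,j$, possibly equal;
- (c) $\int_0^{64}Z(s)\,ds\le128M$.

Indeed, take $H$ uniformly at random. Then $H^Tv$ and $Hx$ are uniformly distributed for nonzero $v$ and $x$. By the entropy bound for Hamming balls, at most $2^{0.47\ell}$ vectors have weight below $\ell/10$. So the probability that (a) or (b) fails is at most $(1+J^2)2^{-0.03\ell}$, which tends to zero. The average of $\beta_w(s)$ over $w\in\mathbb F_2^\ell$ is one by the binomial theorem. Thus $\mathbb EZ(s)\le M$, and (c) fails with probability at most $1/2$ by Markov's inequality.

*The configurations.* By (a), $H$ has rank $h$. The sets $X_j\triangleq\{x\mid Hx=u_j\}$ are therefore disjoint and have $M$ elements each. Let $\bar b$ and $\bar q$ list the sets

$$\bigcup_{j=0}^{J-1}X_j\times\{j\}\qquad\text{and}\qquad X_0\times\{0,\dots,J-1\},$$

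respectively. Both contain the origin. For large $\ell$ they lie in $B(0,\ell)$, and $\ell\le N\le2^\ell-2$. The separation of $\bar b$ follows from (b).

Order $\bar q$ column by column. Each of the $M$ columns has length $J-1$, and the step to the next column has length at most $2J$. Hence $f_{\rm TSP}(\bar q)\le3N$.

*The energy.* For real functions on $\mathbb F_2^\ell$, let

$$\langle\eta,\eta'\rangle_s\triangleq\sum_{x,y}e^{-\|x-y\|^2/s^2}\eta(x)\eta'(y).$$

The matrix of this form is a tensor power of a $2\times2$ matrix. Its eigenvectors are the characters $\chi_w(x)=(-1)^{w\cdot x}$, of squared Euclidean norm $2^\ell=M^2$, and its eigenvalues are $\beta_w(s)>0$. Now

$$\eta_j\triangleq1_{X_j}-1_{X_0}=\frac1M\sum_{v\ne0}\big((-1)^{v\cdot u_j}-1\big)\chi_{H^Tv},$$

and the vectors $H^Tv$ are distinct. Thus $\langle\eta_j,\eta_j\rangle_s\le4Z(s)$, and the Cauchy–Schwarz inequality gives $|\langle\eta_i,\eta_j\rangle_s|\le4Z(s)$ for all $i,j$.

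Insert in (2.1) the classical identity $\|x\|=\pi^{-1/2}\int_0^\infty(1-e^{-\|x\|^2/s^2})\,ds$; cf. [12]. This yields

$$E(\bar q;\bar b)=\frac1{2\sqrt\pi}\int_0^\infty\sum_{i,j}e^{-(i-j)^2/s^2}\langle\eta_i,\eta_j\rangle_s\,ds\le\frac{2J}{\sqrt\pi}\int_0^\infty\min\{J,1+\sqrt\pi s\}Z(s)\,ds.$$

By (c), the last integral over $(0,64)$ is at most $128(1+64\sqrt\pi)M$. For $s\ge64$, property (a) and the bound $1-e^{-1/s^2}\le s^{-2}$ give $Z(s)\le M(32/s)^{\ell/5}$. The remaining part of the integral is thus at most

$$\frac{64JM\,2^{-\ell/5}}{\ell/5-1},$$

which is below $M$ for large $\ell$. Consequently $E(\bar q;\bar b)\le C_1JM$. □

*Proof of Theorem 4.1.* Suppose first that $\Delta$ exceeds a sufficiently large absolute constant. Let $\ell$ be the largest even integer not exceeding $\Delta-1$. The configurations of Lemma 4.2 then fit in $\mathbb R^m$, and $N\le n$.

Choose $n-N$ distinct points on the segment $\{-te_1\mid0<t\le1\}$. Append them to $\bar b$ to form $\bar a$, and insert them in order after the origin in $\bar q$ to form $\bar p$. Then

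$$E(\bar p;\bar a)\le C_1N,\qquad f_{\rm TSP}(\bar p)\le3N+2,\qquad L(\bar a)\ge N\sqrt{\ell/10}.$$

Both claimed estimates follow, the first by (2.3). Any set of these cities splits into at most $N$ singletons and two collinear sets of at most half its diameter. Hence $d(\bar a)\le\log_2(N+2)\le\ell\le D$.

For bounded $\Delta$, take $a_i=ie_1$, so that $d(\bar a)=1$. Replacing $a_1$ by a second copy of $a_2$ costs energy $1$ and shortens the tour by $2$, so $\hat\lambda(\bar a)\le1/2$. The infimum in the statement is at most $L(\bar a)$. It remains to enlarge $C$. □

The factor $\sqrt{d(\bar a)}$ in Theorem 2.4 is therefore also of optimal order, since a smaller order would improve the threshold through (2.6).

### 4.2. Random instances

**Theorem 4.3.** *There are absolute constants $m_0,c,C>0$ such that the following holds for each fixed $m\ge m_0$. If the cities are independent and uniform in $[0,1]^m$, then $c/\sqrt m\le\hat\lambda(\bar a)\le C/\sqrt m$ with probability tending to one as $n\to\infty$.*

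We locate an isolated copy of $\bar b$ in the sample. This use of isolated configurations, and the bound on the number of visits to them, follow Frieze and Pegden [5].

*Proof.* The lower bound follows from Theorem 2.3. For the upper bound, apply Lemma 4.2 with the largest even $\ell\le m-1$, and put $R\triangleq2\ell$. By continuity, there is an $\epsilon\in(0,1)$ such that every $\bar b'$ with $\max_i\|b_i'-b_i\|\le\epsilon$ lies in $B(0,R)$, is $\sqrt\ell/4$-separated, and satisfies $E(\bar q;\bar b')\le(C_1+1)N$.

Divide the unit cube into $\lfloor n^{1/m}\rfloor^m=(1+o(1))n$ equal cubes. Call one of them *special* if, after it is rescaled to $[-20R,20R]^m$, it contains exactly one city in each ball $B(b_i,\epsilon)$ and no others. Let $\alpha$ be the fraction of its volume occupied by one such ball. The probability that a given cube is special tends to $\alpha^N/e>0$. The probability that two given cubes are special tends to the square of this number. By Chebyshev's inequality, a special cube exists with probability tending to one.

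Assume that one exists and that $n>N$. The threshold is invariant under similarities, so we may suppose that the cities include such a $\bar b'$, and that all other cities have norm at least $20R$.

An oriented optimal tour enters $\bar b'$ at most twice. Otherwise, among three entering edges there are two, $y_1z_1$ and $y_2z_2$, whose outer endpoints $y_1,y_2$ subtend an angle of at most $2\pi/3$ at the origin. Passing through the points of norm $20R$ on the two rays, we see that

$$\|y_1-y_2\|\le\|y_1\|+\|y_2\|-20(2-\sqrt3)R.$$

Replace the two edges by $y_1y_2$ and $z_1z_2$, reversing the part of the tour between them. The length changes by at most $4R-20(2-\sqrt3)R<0$, a contradiction.

The optimal tour thus traverses $\bar b'$ in at most two runs, which together have at least $N-2$ edges. Replace each run by the chord between its ends, of length at most $2R$. Attach the closed path $\bar q$ to one of these ends by a doubled edge, of total length at most $4R$. Shortcutting gives a closed path $\bar p$ consisting of $\bar q$ and the cities outside $\bar b'$. For $m_0$ large enough,

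$$L(\bar a)-f_{\rm TSP}(\bar p)\ge(N-2)\sqrt\ell/4-3N-8R\ge N\sqrt\ell/8.$$

Since $E(\bar p;\bar a)=E(\bar q;\bar b')\le(C_1+1)N$, the claim follows from (2.3). □

### 4.3. The plane

**Theorem 4.4.** *The infimum of $\hat\lambda(\bar a)$ over all finite sets of at least two distinct planar cities lies in $[1/28,(\sqrt3-1)/2]$. There is an instance with 34 cities and $\hat\lambda(\bar a)<1/2$.*

*Proof.* The lower bound is Corollary 2.5. Let $\epsilon$ be the reciprocal of a positive integer. Take as cities the $16/\epsilon$ points of $\epsilon\mathbb Z^2$ on the boundary of the square $[0,4]\times[-2,2]$, together with $(\pm1,0)$.

We bound $L(\bar a)$ by control zones, as in [9]. Give the boundary cities weight $\epsilon/2$, and the other two weight $1-\epsilon/2$. The distance between any two cities is at least the sum of their weights. Hence $L(\bar a)$ is at least twice the total weight, that is, $L(\bar a)\ge20-2\epsilon$.

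Form $\bar p$ by replacing $(\pm1,0)$ with $(0,\pm1/\sqrt3)$, and ordering the points around the square. Then $f_{\rm TSP}(\bar p)=16$, and

$$E(\bar p;\bar a)=\frac8{\sqrt3}-2-\frac2{\sqrt3}=2\sqrt3-2.$$

By (2.3), $\hat\lambda(\bar a)\le(\sqrt3-1)/(2-\epsilon)$. Letting $\epsilon\searrow0$ gives the upper bound, and $\epsilon=1/2$ gives the instance with 34 cities. □

## 5. CONCLUSIONS

The second reformulation of [14] is exact up to a penalty of order $d(\bar a)^{-1/2}$, and no better order holds in the worst case. Our results concern global minimisers, and give no guarantee for the points found by a local method. We have not determined the exact planar constant. Nor do we know whether the assignment in Theorem 2.4 can be made one-to-one while keeping the order $\sqrt{d(\bar a)}$.

## APPENDIX A: A LEMMA ON RANDOM PROJECTIONS

The following is a variant of the nearest-neighbour preservation theorem of Indyk and Naor [8]. We give their chaining argument in the form that we need.

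**Lemma A.1.** *Let $d=d(\bar a)$ and $k\ge13d$, and let $G$ be a $k\times m$ matrix with independent $N(0,1/k)$ entries. Fix $z\in\mathbb R^m$ and $r>0$. With probability at least $7/8$, every city $a$ with $\|a-z\|\ge r$ satisfies $\|G(a-z)\|\ge r/8$.*

*Proof.* We may assume $z=0$ and $r=1$. For a unit vector $x$, the Chernoff bounds for the chi-squared distribution state that $(te^{(1-t^2)/2})^k$ bounds $\mathbb P(\|Gx\|\le t)$ when $0<t\le1$, and $\mathbb P(\|Gx\|\ge t)$ when $t\ge1$. In particular,

$$\mathbb P(\|Gx\|\le t)\le(2t)^k\quad(0<t\le1),\qquad\mathbb P(\|Gx\|\ge2u)\le2^{-uk}\quad(u\ge1).\tag{A.1}$$

For $i\ge0$, let $A_i$ be the set of cities with $2^i\le\|a\|<2^{i+1}$. Its diameter is at most $2^{i+2}$. Repeated halving gives nested partitions of $A_i$, indexed by $l\ge0$, in which level $l$ has at most $2^{d(2i+8+l)}$ cells, each of diameter at most $2^{-6-i-l}$. Choose a representative city in every cell.

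By (A.1), the probability that some representative $y$ of level zero has $\|Gy\|<1/4$ is at most

$$\sum_{i\ge0}2^{d(2i+8)}2^{-(i+1)k}\le\sum_{i\ge0}2^{-5(i+1)}=\frac1{31}.$$

For a representative $y$ of level $l\ge1$ in $A_i$, let $y'$ be the representative of its parent cell. The probability that $\|G(y-y')\|>2(i+l)\|y-y'\|$ for some such pair is at most

$$\sum_{i\ge0}\sum_{l\ge1}2^{d(2i+8+l)}2^{-(i+l)k}\le\sum_{i\ge0}\sum_{l\ge1}2^{-4(i+l)}=\frac{16}{225}.$$

These two bounds sum to less than $1/8$.

Suppose that neither event occurs, and let $a\in A_i$. The cells containing $a$ are eventually singletons. Following their representatives, we obtain

$$\|Ga\|\ge\frac14-\sum_{l\ge1}2(i+l)2^{-5-i-l}=\frac14-(i+2)2^{-4-i}\ge\frac18.\qquad\square$$
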